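\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\q}{{\bf q}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\0}{{\bf 0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Semi-positive Tensors with One Asymmetric Entry and the Degree of Copositive Scalings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Song and Qi proved that a symmetric tensor is strictly semi-positive if and only if it is strictly copositive. We measure what is lost when symmetry fails in a single entry. Every strictly semi-positive tensor $\A$ of order $m$ and dimension $n$ becomes strictly copositive after its rows are multiplied by suitable forms that are nonnegative on $\R^n_+$. Let $d(\A)$ be the least degree of such forms, so that $d(\A)=0$ in the symmetric case. For matrices we prove $d\le n-1$, and for large $n$ we construct matrices, symmetric except for one entry, with $d\ge cn$. For $m\ge3$, $n\ge7$ and every $\delta>0$ that is small enough in terms of $m$ and $n$, we construct a tensor, symmetric except for one entry, with semi-positivity margin at least $\delta$ and
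$$d(\A)\ge c\,mn\log(1/\delta).$$
Here $c>0$ is an absolute constant. Up to a factor $O(\log n)$, no tensor with margin at least $\delta$ needs a larger degree.
\vspace{3mm}

\noindent {\bf Key words:} Tensor complementarity, strictly semi-positive, strictly copositive, row scaling, degree lower bound.
\vspace{3mm}

\noindent {\bf AMS subject classifications (2020):} 90C33, 15A69, 15B48, 90C23, 41A20.
\end{abstract}

\section{Introduction}

Given a real square matrix $A$ and a vector $\q$, the linear complementarity problem asks for $\x\ge\0$ with $\q+A\x\ge\0$ and $\x^\top(\q+A\x)=0$. The matrices for which $\0$ is the only solution whenever $\q\ge\0$ are the strictly semi-monotone, or strictly semi-positive, ones. Among symmetric matrices these are exactly the strictly copositive matrices. See Eaves \cite{E71} and Cottle, Pang and Stone \cite{CPS}.

For a real tensor $\A$ of order $m$ and dimension $n$, the tensor complementarity problem TCP$(\q,\A)$ is the system
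$$\x\ge\0,\qquad \q+\A\x^{m-1}\ge\0,\qquad \x^\top(\q+\A\x^{m-1})=0 .$$
Song and Qi \cite{SQ16} extended both facts to this setting. In particular, for a symmetric tensor, strict semi-positivity is the positivity of the single form $\A\x^m$ on $\R^n_+\setminus\{\0\}$.

Symmetry cannot simply be dropped from this theorem. The matrix with rows $(1,-3)$ and $(0,1)$ is strictly semi-positive and is not copositive. This failure is superficial, however, since the matrix becomes strictly copositive when its second row is multiplied by $3$. Semi-positivity is unaffected by positive row weights (see Deb and Das \cite{DD}), even by weights that depend on $\x$. Such variable weights go back to the characterization of P-matrices by Fiedler and Pt\'ak \cite{FP}. So one may hope to extend the theorem of Song and Qi by finding forms $w_i\ge0$ of low degree with
\begin{equation}\label{eq:scal}
\sum_{i=1}^n w_i(\x)\,x_i\,(\A\x^{m-1})_i>0\qquad\mbox{for all }\x\in\R^n_+\setminus\{\0\}.
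\end{equation}
Such forms also prove uniqueness for TCP$(\q,\A)$ with $\q\ge\0$, because at a solution the left side equals $-\sum_i w_i(\x)x_iq_i\le0$. Let $d(\A)$ be their least degree.

In this paper we show that no extension with bounded degree exists, even for tensors that are symmetric except for one entry. One such entry already produces the worst case over all strictly semi-positive tensors. This holds up to a constant factor for large matrices, and up to a factor $O(\log n)$ for $m\ge3$, $n\ge7$ and small margin.

We know of no earlier bounds for $d(\A)$. The closest work concerns the degree of sum-of-squares certificates in terms of a positivity margin; see Stengle \cite{St} and the recent papers \cite{B26,ZG}. Lower bounds for those certificates do not apply to (\ref{eq:scal}), where neither the weights nor the resulting form need have a sum-of-squares representation.

Several of our tools are borrowed. The general upper bound uses Newman's rational approximation \cite{N} in the manner of Beigel, Reingold and Spielman \cite{BRS}; Zhao and Gan \cite{ZG} also use Newman's construction for positivity certificates. The tensor lower bound starts from the form $\langle1,x,y,-xy\rangle$, which is known to be totally indefinite but not weakly isotropic (see \cite{PD} for this theory), and from an integral estimate of Newman. The main work there is to make the factors $m$, $n$ and $\log(1/\delta)$ multiply. The matrix lower bound adapts the width argument for the pigeonhole principle on expanders \cite{BW}, with a matching lemma of Feldman, Friedman and Pippenger \cite{FFP}.

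In Section 2 we give the definitions and prove the lemmas on symmetrization, polynomial weights and matchings.

In Section 3 we first prove the upper bounds. They are $O(mn\log n\log(2/\delta))$ for tensors of margin at least $\delta$, and $n-1$ for strictly semi-positive matrices of any margin. We then construct the two families with one asymmetric entry. Finally we observe that, for $m\ge3$, the non-strict theorem of Song and Qi has no weighted extension to all tensors.

\section{Preliminaries}

All tensors are real, $m,n\ge2$, and $\log$ is the natural logarithm. We write $I_n=\{1,\dots,n\}$, $\sigma(\x)=\sum_i x_i$ and $\Delta=\{\x\in\R^n_+:\sigma(\x)=1\}$. The space of tensors $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$ is $T_{m,n}$, and its subspace of symmetric tensors is $S_{m,n}$. The $i$th {\bf row} of $\A$ is the form
$$(\A\x^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},$$
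and $\A\x^m=\x^\top\A\x^{m-1}$. Let $\|\A\|$ be the largest absolute value of an entry. Every row is bounded by $\|\A\|$ in absolute value on $\Delta$.

\begin{Definition}
A tensor $\A\in T_{m,n}$ is called
\begin{itemize}
\item[(i)] {\bf semi-positive} ({\bf strictly semi-positive}) if every $\x\in\Delta$ has an index $i$ with $x_i>0$ and $(\A\x^{m-1})_i\ge0$ (respectively, $>0$);
\item[(ii)] {\bf copositive} ({\bf strictly copositive}) if $\A\x^m\ge0$ (respectively, $>0$) on $\Delta$;
\item[(iii)] {\bf nearly symmetric} if it differs from a symmetric tensor in at most one entry.
\end{itemize}
The {\bf margin} of a nonzero tensor is
$$\beta(\A)=\frac1{\|\A\|}\min_{\x\in\Delta}\max_{i\in I_n}x_i(\A\x^{m-1})_i\le 1.$$
\end{Definition}

The margin is a normalized version of a quantity of Song and Yu \cite{SY}. It is positive exactly for the strictly semi-positive tensors, which therefore form an open set.

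\begin{Lemma}\label{le:SQ}
(Song and Qi \cite[Theorems 3.3 and 3.4]{SQ16}) On $S_{m,n}$, semi-positivity is equivalent to copositivity, and strict semi-positivity is equivalent to strict copositivity.
\end{Lemma}

\begin{Definition}
A {\bf copositive scaling of degree $d$} of $\A\in T_{m,n}$ is a list of forms $w_1,\dots,w_n$ of degree $d$, nonnegative on $\R^n_+$, that satisfies (\ref{eq:scal}). The {\bf scaling degree} $d(\A)$ is the least such $d$, and is $\infty$ if there is none.
\end{Definition}

Thus a copositive scaling turns $\A$ into a strictly copositive tensor of order $m+d$, with rows $w_i(\x)(\A\x^{m-1})_i$. It suffices to find polynomials of degree at most $d$ with the required properties on $\Delta$, since they can be homogenized with powers of $\sigma$.

\begin{Proposition}\label{pr:basic}
Let $\A\in T_{m,n}$.
\begin{itemize}
\item[(i)] If $d(\A)<\infty$, then $\A$ is strictly semi-positive.
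\item[(ii)] If $\A$ is symmetric and strictly semi-positive, then $d(\A)=0$.
\item[(iii)] Multiplying the rows of $\A$ by positive constants changes neither strict semi-positivity nor $d(\A)$.
\item[(iv)] Every principal sub-tensor of $\A$ has scaling degree at most $d(\A)$.
\end{itemize}
\end{Proposition}

\begin{proof}
A positive sum has a positive term, which gives (i). Part (ii) follows from Lemma \ref{le:SQ}. For (iii), divide the weights by the constants. For (iv), restrict the weights to a coordinate subspace.
\end{proof}

Our examples will be triangular apart from one entry. The next lemma converts the triangular part into a symmetric tensor.

\begin{Lemma}\label{le:sym}
Assign an integer level $h(i)\ge0$ to each $i\in I_n$. Let $F_1,\dots,F_n$ be forms of degree $m-1$ such that $F_i$ involves only $x_i$ and variables of level less than $h(i)$. Then for $0<\eta\le1$ there is $\mathcal S\in S_{m,n}$ with
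$$(\mathcal S\x^{m-1})_i=\eta^{h(i)}\big(F_i(\x)+\eta R_i(\x)\big),\qquad i\in I_n.$$
Here $\|\mathcal S\|$ and the coefficients of the forms $R_i$ are bounded in terms of $m$, $n$ and a bound on the coefficients of the $F_i$, independently of $\eta$.
\end{Lemma}

\begin{proof}
Let $f_i$ be the antiderivative of $F_i$ in $x_i$ that vanishes at $x_i=0$. Put $f=\sum_j\eta^{h(j)}f_j$, and let $\mathcal S$ be the symmetric tensor with $\mathcal S\x^m=mf(\x)$. Then $\mathcal S\x^{m-1}=\nabla f(\x)$. The claim follows because $\partial f_j/\partial x_i=0$ unless $j=i$ or $h(j)>h(i)$.
\end{proof}

A random variable $s$ is {\bf log-uniform} on $[a,b]$ if $\log s$ is uniform on $[\log a,\log b]$. The first estimate in part (ii) below is essentially Newman's \cite{N}.

\begin{Lemma}\label{le:log}
Let $f(s)=\sum_j c_js^j$ be a nonzero polynomial of degree at most $d$.
\begin{itemize}
\item[(i)] If $s$ or $-s$ is log-uniform on $[a,b]$, where $b\ge ea>0$, then for every $j$,
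$$\E\log|f(s)|\ge\log(|c_j|a^j)-4d .$$
\item[(ii)] Let $\Lambda\ge1$, let $s$ be log-uniform on $[e^{-3\Lambda},e^{-2\Lambda}]$, and put
$$V=\big|\E\log|f(s)|-\E\log|f(-s)|\big|.$$
Then $V\le5d/\Lambda$. If $\sum_j|c_j|\le1$, then also
$$V\le\frac5{\Lambda^2}\big(d-\E\log|f(s)|\big)+3de^{-\Lambda}.$$
\end{itemize}
\end{Lemma}

\begin{proof}
Write $f(s)=c\prod_\zeta(s-\zeta)$, where $\zeta$ runs over the complex roots.

(i) For $\zeta\ne0$ and $v=\log|s/\zeta|$ we have
$$|s-\zeta|\ge\max\{a,|\zeta|\}\,(1-e^{-|v|}).$$
The density of $v$ is at most $1$, and $\int_\R\log(1-e^{-|v|})\,dv=-\pi^2/3$. Hence
$$\E\log|s-\zeta|\ge\log\max\{a,|\zeta|\}-\pi^2/3,$$
and this also holds for $\zeta=0$. By Vieta's formulas,
$$|c_j|a^j\le|c|\prod_\zeta(a+|\zeta|)\le2^d|c|\prod_\zeta\max\{a,|\zeta|\}.$$
Since $\pi^2/3+\log2<4$, part (i) follows.

(ii) A root $\zeta=0$ contributes nothing to $V$. For $\zeta\neq0$,
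$$\left|\log\left|\frac{s-\zeta}{s+\zeta}\right|\right|\le\log\left|\frac{s+|\zeta|}{s-|\zeta|}\right|,
\qquad
\int_0^\infty\log\left|\frac{s+|\zeta|}{s-|\zeta|}\right|\frac{ds}s=\frac{\pi^2}2<5 .$$
So each root contributes at most $5/\Lambda$, which is the first estimate.

If $|\zeta|>e^{-\Lambda}$, then $s/|\zeta|\le e^{-\Lambda}$, and $\zeta$ contributes at most $3e^{-\Lambda}$. Let $Z$ be the number of the other roots. Jensen's formula gives $|c|\prod_\zeta\max\{1,|\zeta|\}\le\sum_j|c_j|\le1$. Hence $|f(s)|\le2^de^{-\Lambda Z}$ on the range of $s$. Therefore $Z\le(d-\E\log|f(s)|)/\Lambda$, which gives the second estimate.
\end{proof}

For $\uu\in\R^k$ put $u_0=-1$, $u_{k+1}=1$ and
$$G_i(\uu)=-u_{i-1}u_i,\qquad i\in I_{k+1}.$$
The sequence $u_0,\dots,u_{k+1}$ starts negative and ends positive, so
\begin{equation}\label{eq:G}
\max_{i}G_i(\uu)\ge0\qquad\mbox{for every }\uu\in\R^k.
\end{equation}
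The next lemma says that polynomial weights need high degree to detect this fact.

\begin{Lemma}\label{le:chain}
Let $r\ge1$ and $k=2r$. There is $\varepsilon_r>0$ such that the following holds for $0<\varepsilon<\varepsilon_r$. Let $w_1,\dots,w_{k+1}$ be polynomials of degree at most $d$, not all zero, such that
$$w_i\ge0\quad(i\in I_{k+1})\qquad\mbox{and}\qquad\sum_i w_i\,(G_i+\varepsilon)\ge0\qquad\mbox{on }[-1,1]^k.$$
Then $d>\frac r{250}\log(1/\varepsilon)$.
\end{Lemma}

\begin{proof}
Write $\varepsilon=e^{-7\Lambda}$, and suppose that such polynomials exist with $d\le7r\Lambda/250$ for arbitrarily large $\Lambda$. The symbols $O$ and $o$ refer to $\Lambda\to\infty$ with $r$ fixed. In particular, $d=O(\Lambda)$.

{\it Step 1: choice of two variables.} Normalize so that the absolute values of all coefficients of all $w_i$ sum to $1$. Let $c\,\uu^\alpha$ be a term with the largest $|c|$, and let it belong to $w_{i_0}$. Then $|c|\ge(k+1)^{-1}(d+1)^{-k}$, so $\log|c|\ge-O(\Lambda)$. The variables split into $r$ consecutive pairs, so there is an odd $j$ with
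$$D:=\alpha_j+\alpha_{j+1}\le d/r\le7\Lambda/250 .$$

Choose the following random variables independently. Let $s$ and $t$ be log-uniform on $[e^{-3\Lambda},e^{-2\Lambda}]$. Let $-u_i$ for $1\le i<j$, and $u_i$ for $j+1<i\le k$, be log-uniform on $[1/e,1]$. Complete these coordinates to three points $P_0,P_1,P_2$ by taking, respectively,
$$(u_j,u_{j+1})=(s,t),\quad(-s,t),\quad(-s,-t).$$
At $P_a$, the value $G_{j+a}$ is positive and all other $G_i$ are negative. The numbers $\gamma_i=|G_i(P_a)|$ do not depend on $a$ and lie in $[e^{-6\Lambda},1]$. Thus $\varepsilon\le e^{-\Lambda}\gamma_i$. With $\theta=(1-e^{-\Lambda})/(1+e^{-\Lambda})$, the hypothesis gives
\begin{equation}\label{eq:dom}
\gamma_{j+a}w_{j+a}(P_a)\ge\theta\sum_{i\ne j+a}\gamma_iw_i(P_a),\qquad a=0,1,2 .
\end{equation}

{\it Step 2: the weights vary little among the three points.} By (\ref{eq:dom}),
$$w_{j+a}(P_a)\ge\theta e^{-6\Lambda}w_{i_0}(P_a),$$
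and this is also true when $i_0=j+a$. In particular, $w_j,w_{j+1},w_{j+2}$ are nonzero polynomials. Applying Lemma \ref{le:log}(i) to one variable at a time shows that the numbers
$$L_{ab}=\E\log w_{j+a}(P_b),\qquad a,b\in\{0,1,2\},$$
are finite, and that
$$\E\log w_{i_0}(P_a)\ge\log|c|-3\Lambda D-d-4kd .$$
Consequently $L_{aa}\ge-3\Lambda D-O(\Lambda)$.

The points $P_0,P_1$ differ only in the sign of $s$, and $P_1,P_2$ only in the sign of $t$. After conditioning on the other coordinates, $w_{j+a}$ is almost surely a nonzero polynomial in the remaining variable. The absolute values of its coefficients sum to at most $1$. So Lemma \ref{le:log}(ii) applies. Its first estimate gives
$$L_{ab}\ge L_{aa}-10d/\Lambda\ge-3\Lambda D-O(\Lambda)\qquad\mbox{for all }a,b.$$
Its second estimate then gives, for $b=0,1$,
\begin{equation}\label{eq:flip}
|L_{ab}-L_{a,b+1}|\le\frac{5(d-L_{ab})}{\Lambda^2}+3de^{-\Lambda}\le\frac{15D}\Lambda+o(1)\le0.42+o(1).
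\end{equation}

{\it Step 3: contradiction.} Keep two terms on the right of (\ref{eq:dom}) and use the arithmetic-geometric mean inequality:
$$\big(\gamma_{j+a}w_{j+a}(P_a)\big)^2\ge4\theta^2\prod_{b\in\{0,1,2\}\setminus\{a\}}\gamma_{j+b}w_{j+b}(P_a).$$
When these three inequalities are multiplied, the factors $\gamma_i$ cancel. Taking logarithms and expectations, we get
$$\sum_{a,b}(L_{aa}-L_{ab})\ge6\log(2\theta)\geq 4.15-o(1).$$
Since $\sum_{a,b}|a-b|=8$, the left side is at most $3.36+o(1)$ by (\ref{eq:flip}). This is impossible for large $\Lambda$.
\end{proof}

Let $\tau_\ell$ be the Chebyshev polynomial defined by $\tau_\ell(\cos\varphi)=\cos\ell\varphi$. We apply it to vectors coordinatewise.

\begin{Lemma}\label{le:cheb}
Let $\ell\ge1$, $k=2r$ and $0<\varepsilon<\varepsilon_r$. Let $w_1,\dots,w_{k+1}$ be polynomials of degree at most $d$, not all zero and nonnegative on $[-1,1]^k$. If
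$$\sum_i w_i(\vv)\big(G_i(\tau_\ell(\vv))+\varepsilon\big)\ge0\qquad\mbox{on }[-1,1]^k,$$
then $d>\frac{\ell r}{250}\log(1/\varepsilon)$.
\end{Lemma}

\begin{proof}
For a univariate polynomial $f$ put
$$(\Pi f)(\cos\varphi)=\frac1\ell\sum_{j=0}^{\ell-1}f\Big(\cos\frac{\varphi+2\pi j}\ell\Big).$$
Then $\Pi\tau_a=\tau_{a/\ell}$ if $\ell$ divides $a$, and $\Pi\tau_a=0$ otherwise. Applying $\Pi$ in every variable therefore turns $w_i$ into a polynomial $W_i$ of total degree at most $d/\ell$.

For $\uu\in[-1,1]^k$, the value $W_i(\uu)$ is an average of $w_i$ over points $\vv\in[-1,1]^k$ with $\tau_\ell(\vv)=\uu$. The points are the same for all $i$, and every point of the cube occurs for some $\uu$. So the $W_i$ satisfy the hypotheses of Lemma \ref{le:chain}.
\end{proof}

The last lemma is used for matrices. Its extension argument is that of Feldman, Friedman and Pippenger \cite{FFP}, and we include it for completeness.

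\begin{Lemma}\label{le:match}
Let $k\ge400$ and $s=\lfloor k/400\rfloor$. There is a bipartite graph with $k$ left vertices, $k-1$ right vertices and at most $4k$ edges that has a nonempty family $\mathcal M$ of matchings with these properties:
\begin{itemize}
\item[(i)] every subset of a member of $\mathcal M$ belongs to $\mathcal M$;
\item[(ii)] if $N\in\mathcal M$, $|N|\le s$ and $a$ is a left vertex, then some member of $\mathcal M$ contains $N$ and covers $a$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let each left vertex choose four right neighbors uniformly and independently, with repetition allowed. Write $\Gamma(X)$ for the set of neighbors of a left set $X$. The probability that $|\Gamma(X)|<2|X|$ for some $X$ with $|X|\le2s$ is at most
$$\sum_{j=1}^{2s}\binom kj\binom{k-1}{2j}\Big(\frac{2j}{k-1}\Big)^{4j}\le\sum_{j=1}^{2s}\Big(\frac{4e^3kj}{(k-1)^2}\Big)^j<\sum_{j\ge1}2^{-j}=1 .$$
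Fix a graph with no such $X$.

For a matching $N$ with left ends $L(N)$ and right ends $R(N)$, put
$$\rho_N(X)=|\Gamma(X)\setminus R(N)|-|X\setminus L(N)| .$$
Let $\mathcal M$ consist of the matchings with $\rho_N(X)\ge0$ whenever $|X|\le2s$. It contains the empty matching. Deleting an edge $(a,b)$ from $N$ does not decrease $\rho_N(X)$, because $a\in X$ implies $b\in\Gamma(X)$. This proves (i).

For (ii) we may assume $a\notin L(N)$. Call $X$ tight if $|X|\le2s$ and $\rho_N(X)=0$. A tight set satisfies $2|X|-s\le|X|$, so $|X|\le s$. The function $\rho_N$ is submodular, so the union of two tight sets is tight. Hence the union $X_0$ of all tight sets avoiding $a$ is tight. Since $\rho_N(X_0\cup\{a\})\ge0$, the vertex $a$ has a neighbor $b\notin R(N)\cup\Gamma(X_0)$. Adding $(a,b)$ to $N$ decreases $\rho_N(X)$ only if $a\notin X$ and $b\in\Gamma(X)$, and then by one. No such $X$ is tight, so $N\cup\{(a,b)\}\in\mathcal M$.
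\end{proof}

\section{Main results}

We begin with the upper bounds, against which the examples are to be measured.

\begin{Theorem}\label{th:up}
A tensor $\A\in T_{m,n}$ is strictly semi-positive if and only if it has a copositive scaling. In that case
$$d(\A)\le3mn\log(2n)\log_2\frac2{\beta(\A)} .$$
\end{Theorem}

\begin{proof}
One direction is Proposition \ref{pr:basic}(i). For the other, let $\beta=\beta(\A)>0$, $N=\lfloor\log_2(2/\beta)\rfloor$ and $r=\lceil\log_9(2n)\rceil$. Put
$$Q(t)=\prod_{j=0}^{N-1}(t+2^{-j})^{2r},\qquad U(t)=\frac{Q(t)-Q(-t)}t,\qquad V(t)=Q(-t)+\frac{Q(t)}{2n}.$$
The polynomial $U$ is even with nonnegative coefficients, and $V>0$ on $\R$. The function $\psi(t)=tU(t)/V(t)$ satisfies $\psi\ge-1$ on $\R$.

If $t\in[\beta,1]$, then $2^{-j-1}<t\le2^{-j}$ for some $0\le j<N$. The ratio $|2^{-j}-t|/(2^{-j}+t)$ is at most $1/3$ for this $j$, and at most $1$ for all other $j$. So $Q(-t)\le9^{-r}Q(t)\le Q(t)/(2n)$, and hence $\psi(t)\ge n-\frac12$.

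Let $g_i(\x)=x_i(\A\x^{m-1})_i/\|\A\|$ and $w_i=U(g_i)\prod_{j\ne i}V(g_j)\ge0$. At each point of $\Delta$ some $g_i$ lies in $[\beta,1]$. Therefore
$$\sum_iw_ig_i=\Big(\prod_jV(g_j)\Big)\sum_i\psi(g_i)\ge\frac12\prod_jV(g_j)>0\qquad\mbox{on }\Delta .$$
Finally, $\deg w_i\le2rNmn$ and $2r\le3\log(2n)$.
\end{proof}

For matrices there is a bound that does not involve the margin.

\begin{Theorem}\label{th:matup}
Every strictly semi-positive $n\times n$ matrix $A$ has $d(A)\le n-1$.
\end{Theorem}

\begin{proof}
Let $\emptyset\ne N\subset I_n$, and let $A_N$ be the corresponding principal submatrix. There is no nonzero $\x\ge\0$ with $A_N\x\le\0$. By Ville's theorem of the alternative \cite[Section 2.7]{CPS}, there is $\y\ge\0$ with $\y^\top A_N>\0^\top$. Put
$$p_N(\x)=\Big(\prod_{j\in N}x_j\Big)\sum_{i\in N}y_i(A\x)_i=\sum_{i\in N}\Big(y_i\prod_{j\in N\setminus\{i\}}x_j\Big)x_i(A\x)_i .$$
The weights in the last sum are nonnegative on $\Delta$ and have degree at most $n-1$. So it suffices to find a nonnegative combination of the $p_N$ that is positive on $\Delta$.

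Let $\Delta_r$ be the compact set of points of $\Delta$ with at most $r$ nonzero coordinates, and let $q_r=\sum_{|N|=r}p_N$. The polynomial $p_N$ is positive at points of $\Delta$ with support $N$. It vanishes at points whose support does not contain $N$. Hence $q_r=0$ on $\Delta_{r-1}$ and $q_r>0$ on $\Delta_r\setminus\Delta_{r-1}$. In particular, $q_1>0$ on $\Delta_1$.

Suppose that a nonnegative combination $p$ is positive on $\Delta_{r-1}$. Then $q_r$ is positive on the compact set $\{\x\in\Delta_r:p(\x)\le0\}$, and so $p+cq_r>0$ on $\Delta_r$ for large $c$. Induction up to $r=n$ completes the proof.
\end{proof}

Now we show that one asymmetric entry can force this order of growth.

\begin{Theorem}\label{th:matlow}
For every $n\ge1602$ there is a nearly symmetric, strictly semi-positive $n\times n$ matrix $A$ with
$$d(A)\ge\Big\lfloor\frac{n-2}{1600}\Big\rfloor .$$
\end{Theorem}

\begin{proof}
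Let $k=\lfloor(n-2)/4\rfloor$ and $s=\lfloor k/400\rfloor=\lfloor(n-2)/1600\rfloor$. Take the graph and the family $\mathcal M$ of Lemma \ref{le:match}, with left vertices $1,\dots,k$. Our indices are the edges of the graph and two further symbols $\circ$ and $*$. There are at most $n$ of them. By Proposition \ref{pr:basic}(iv), we may pad the final matrix with an identity block.

Define levels by $h(\circ)=0$, $h((a,b))=a$ and $h(*)=k+1$. Define two matrices with entries in $\{0,1\}$ as follows:
\begin{itemize}
\item $P_{ij}=1$ exactly when $h(j)\equiv h(i)-1\pmod{k+2}$;
\item $C_{ij}=1$ exactly when $i,j$ are edges with the same right end and $h(j)<h(i)$.
\end{itemize}
Put $B=I-KP+MC$. The constant $K>0$ depends only on $n$ and is specified in Step 3.

{\it Step 1: $B$ is strictly semi-positive for large $M$.} Otherwise, along a sequence $M\to\infty$, there are points of $\Delta$ with $x_i(B\x)_i\le0$ for all $i$. A limit point $\x\in\Delta$ satisfies
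$$x_i^2\le Kx_i(P\x)_i\qquad\mbox{and}\qquad x_i(C\x)_i=0\qquad\mbox{for all }i.$$
By the first condition, if the support of $\x$ meets a level, then it meets the cyclically preceding one. So it meets every level and contains at least $k$ edges. By the second condition, these edges have distinct right ends. This is impossible, since there are only $k-1$ right vertices. Fix a suitable $M$.

{\it Step 2: symmetrization.} Apart from the entry $B_{\circ*}=-K$, the rows of $B$ satisfy the hypothesis of Lemma \ref{le:sym}. Apply that lemma with this entry removed. Then subtract $K$ from the entry $(\circ,*)$ of the resulting symmetric matrix, and call the result $A$. It is nearly symmetric.

Dividing row $i$ of $A$ by $\eta^{h(i)}$ gives a matrix $B'$ that tends to $B$ as $\eta\to0$. Fix $\eta$ so small that $B'$ is strictly semi-positive and $\|B'-B\|\le1$. By Proposition \ref{pr:basic}(iii), $A$ is strictly semi-positive and $d(A)=d(B')$.

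{\it Step 3: $d(B')\ge s$.} Call a set of indices admissible if it has the form $N\cup\{\circ,*\}$ with $N\in\mathcal M$. If $J$ is admissible and $\x\in\Delta$ is supported in $J$, then $(C\x)_l=0$ for $l\in J$. Hence
\begin{equation}\label{eq:adm}
(B'\x)_l\le2-K(P\x)_l\qquad(l\in J).
\end{equation}
Suppose that $B'$ has a copositive scaling $(w_l)$ of degree $s-1$. Let $\mu$ be the maximum of $w_i(\x)$ over all admissible $J$, all $i\in J$ and all $\x\in\Delta$ supported in $J$. By (\ref{eq:scal}), $\mu>0$.

Take $J$ and $i$ at which the maximum is attained. Some monomial of $w_i$ in the variables of $J$ has coefficient at least $\mu n^{-s}$. Its variables, together with $i$, include at most $s$ edges. By Lemma \ref{le:match}, there is an admissible $J'$ that contains these variables, the index $i$, and an index $j$ with $P_{ij}=1$.

Let $X$ be the set of $\x\in\Delta$ supported in $J'$ with $x_l\ge1/(2n)$ for all $l\in J'$. The maximum modulus on $X$ is a norm on the forms of degree $s-1$ in the variables of $J'$. By equivalence of norms, $w_i(\x)\ge\kappa\mu$ at some $\x\in X$, where $\kappa>0$ depends only on $n$. At this point, (\ref{eq:adm}) and the definition of $\mu$ give
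$$0<\sum_{l\in J'}w_l(\x)x_l(B'\x)_l\le2\mu-Kw_i(\x)x_ix_j\le\mu\Big(2-\frac{K\kappa}{4n^2}\Big).$$
With the choice $K=8n^2/\kappa$, this is a contradiction.
\end{proof}

For order at least three the margin matters, and its effect is multiplied by both the order and the dimension.

\begin{Theorem}\label{th:low}
Let $m\ge3$ and $n\ge7$. There is $\delta_0(m,n)>0$ such that, for every $0<\delta<\delta_0(m,n)$, some nearly symmetric, strictly semi-positive tensor $\A\in T_{m,n}$ satisfies
$$\beta(\A)\ge\delta\qquad\mbox{and}\qquad d(\A)\ge10^{-6}\,mn\log\frac1\delta .$$
\end{Theorem}

\begin{proof}
Put $\varepsilon=\delta^{1/16}$ and
$$\ell=\lfloor(m-1)/2\rfloor\ge m/4,\qquad r=\lfloor(n-3)/4\rfloor\ge n/10,\qquad k=2r .$$
Throughout, $\varepsilon$ is small. The constants $c_1,c_2,c_3>0$ and the implied constants depend only on $m$ and $n$. Name the coordinates
$$\x=(x_0,\ z_1,\dots,z_{n-k-3},\ y_1,\dots,y_{k+1},\ t),$$
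and give the four groups the levels $0,1,2,3$. Note that $n-k-3\ge k$. Since $2\ell\le m-1$, the expressions
$$H_i=x_0^{m-1}\,G_i\big(\tau_\ell(z_1/x_0-1),\dots,\tau_\ell(z_k/x_0-1)\big),\qquad i\in I_{k+1},$$
are forms of degree $m-1$. Attach one form to each coordinate:
\begin{align*}
F_{x_0}&=x_0^{m-1}-(8t)^{m-1},\\
F_{z_j}&=z_j^{m-1}-(3x_0)^{m-1},\\
F_{y_i}&=H_i+\varepsilon y_i^{m-1},\\
F_t&=t^{m-1}+x_0^{m-3}\Big(\sum_{i=1}^{k+1}(y_i-x_0)^2-\frac{x_0^2}4\Big).
\end{align*}
Let $g(\x)$ be the largest of the $n$ products $x_0F_{x_0}$, $z_jF_{z_j}$, $y_iF_{y_i}$, $tF_t$.

{\it Step 1: $g\ge c_1\varepsilon^3$ on $\Delta$.} For $\x\ge\0$ let $\xi$ be the largest of $x_0$, $t$ and the $z_j$. We claim that
\begin{equation}\label{eq:xi}
g(\x)\ge64^{-m}\varepsilon\,\xi^m\qquad\mbox{when }\xi>0 .
\end{equation}
By homogeneity we may take $\xi=1$. If $x_0<1/4$, then $t=1$ or some $z_j=1$, and the corresponding product is at least $1/4$. If $x_0\ge1/4$, one of three cases occurs.
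\begin{itemize}
\item If $t\le x_0/16$, then $x_0F_{x_0}\ge x_0^m/2$.
\item If $t>x_0/16$ and some $y_i\le x_0/2$, then $tF_t\ge t^m\ge64^{-m}$.
\item If all $y_i>x_0/2$, use (\ref{eq:G}) to choose $i$ with $H_i\ge0$. Then $y_iF_{y_i}\ge8^{-m}\varepsilon$.
\end{itemize}
This proves (\ref{eq:xi}).

Now let $\x\in\Delta$. If $\xi\ge\varepsilon^{2/m}$, then (\ref{eq:xi}) gives $g(\x)\ge64^{-m}\varepsilon^3$. If $\xi<\varepsilon^{2/m}$, then the largest coordinate of $\x$ is some $y_i\ge1/n$. Moreover $H_i=O(\xi^{m-1})=O(\varepsilon^{4/3})$, so $y_iF_{y_i}\ge c_2\varepsilon$.

{\it Step 2: symmetrization.} Remove the term $-(8t)^{m-1}$ from $F_{x_0}$ and apply Lemma \ref{le:sym} with $\eta=\varepsilon^4$. Subtract $8^{m-1}$ from the entry of the resulting symmetric tensor indexed by $(x_0,t,\dots,t)$, and call the result $\A$. It is nearly symmetric, and $\|\A\|=O(1)$.

Dividing each row of level $h$ by $\eta^h$ gives a tensor $\mathcal B$. Its rows differ from the forms $F$ above by forms with coefficients $O(\varepsilon^4)$. By Step 1, at each point of $\Delta$ some coordinate times its row of $\mathcal B$ is at least $c_1\varepsilon^3/2$. Hence
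$$\beta(\A)\ge c_3\eta^3\varepsilon^3=c_3\varepsilon^{15}\ge\delta .$$
In particular, $\A$ is strictly semi-positive. Also $d(\A)=d(\mathcal B)$.

{\it Step 3: the degree.} Take a copositive scaling of $\mathcal B$ of degree $d$. For $\vv\in[-1,1]^k$ consider the point with
$$x_0=1,\qquad z_j=1+v_j\ \ (j\le k),\qquad z_j=1\ \ (j>k),\qquad y_i=1,\qquad t=\tfrac14 .$$
There $F_{x_0}\le-3$, $F_{z_j}\le-5$ and $F_t\le-3/16$, so the corresponding rows of $\mathcal B$ are negative. The row of $y_i$ is at most $G_i(\tau_\ell(\vv))+2\varepsilon$. Let $w_i(\vv)$ be the weight of that row at this point. It is a polynomial of degree at most $d$, nonnegative on the cube. By (\ref{eq:scal}),
$$\sum_{i=1}^{k+1}w_i(\vv)\big(G_i(\tau_\ell(\vv))+2\varepsilon\big)>0\qquad\mbox{on }[-1,1]^k.$$
Lemma \ref{le:cheb} now gives, for small $\delta$,
$$d>\frac{\ell r}{250}\log\frac1{2\varepsilon}\ge\frac{mn}{10^4}\Big(\frac1{16}\log\frac1\delta-\log2\Big)\ge10^{-6}\,mn\log\frac1\delta .$$
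This completes the proof.
\end{proof}

In both constructions the exceptional entry was lowered. Restoring it preserves strict semi-positivity. So, by Lemma \ref{le:SQ}, each example is a strictly copositive symmetric tensor with one entry decreased. Combining the four theorems gives the following summary.

\begin{Corollary}\label{co:sum}
Consider either all strictly semi-positive tensors in $T_{m,n}$, or only the nearly symmetric ones.
\begin{itemize}
\item[(i)] For $m=2$, the largest scaling degree is $\Theta(n)$ as $n\to\infty$.
\item[(ii)] For $m\ge3$ and $n\ge7$, the scaling degree is unbounded. For $0<\delta<\delta_0(m,n)$, its maximum $D$ over the tensors of margin at least $\delta$ satisfies
$$10^{-6}\,mn\log\frac1\delta\le D\le3mn\log(2n)\log_2\frac2\delta .$$
\end{itemize}
\end{Corollary}

We have not optimized the constants, and we do not know whether the factor $\log(2n)$ is necessary.

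Finally, the non-strict half of Lemma \ref{le:SQ} has no weighted extension of any degree to general tensors of order at least three. The example below is the classical form mentioned in the introduction, written as a tensor. It is not claimed to be nearly symmetric.

\begin{Corollary}
For every $m\ge3$ there is a semi-positive $\A\in T_{m,3}$ with the following property. If $w_1,w_2,w_3$ are forms of a common degree such that $w_i\ge0$ and $\sum_iw_i(\x)x_i(\A\x^{m-1})_i\ge0$ on $\R^3_+$, then $w_1=w_2=w_3=0$.
\end{Corollary}

\begin{proof}
Put $u_1=8x_1-2\sigma$ and $u_2=2\sigma-8x_3$, and choose $\A$ with
$$\A\x^{m-1}=\sigma^{m-3}\,(\sigma u_1,\ -u_1u_2,\ -\sigma u_2)^\top .$$
Let $\x\in\Delta$. If $x_1\ge1/4$, the first row is nonnegative. If $x_3\ge1/4$, the third row is nonnegative. Otherwise $x_2>0$ and the second row is positive. So $\A$ is semi-positive.

In the affine coordinates $(u_1,u_2)$, the simplex $\Delta$ contains $[-1,1]^2$, and the rows are $G_1,G_2,G_3$ with $k=2$. If the $w_i$ were not all zero, the polynomials $x_iw_i$ would satisfy the hypotheses of Lemma \ref{le:chain} for every $\varepsilon>0$. This is impossible, since their degree is fixed.
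\end{proof}

\end{document}
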